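# Scan Order Between Islands: Models in Which Every Permutation Is Slow and Bounds on How Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler on $n$ variables can pick each variable at random (random scan) or cycle through a fixed permutation (systematic scan). The relaxation time of systematic scan can be larger by a factor of order $n^2$. In the two islands model of He, De Sa, Mitliagkas, and Ré, however, most permutations are about as fast as random scan. We ask whether a model with few islands always has a good permutation. We show that if random scan has $k<n$ slow modes, then the worst-case slowdown of the best permutation has order $n+k^2$. Our bounds match up to a factor that is at most logarithmic and is bounded unless $k=n^{1/2+o(1)}$. A permutation drawn once at random achieves the upper bound. For two islands the worst-case slowdown is exactly $(n+1)/6$, and we construct models in which every permutation attains it. The upper bounds come from testing the sweep against flows corrected to suit the permutation.

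## 1 Introduction

Gibbs sampling draws approximate samples from a distribution on $n$ variables by repeatedly resampling one variable given the others. *Random scan* chooses that variable uniformly at each step. *Systematic scan* fixes a permutation $\alpha$ and sweeps through it repeatedly. Sweeps make better use of memory, so it is important to know how many extra updates they can cost. We call the ratio of the two relaxation times, both counted in single updates, the *slowdown* of $\alpha$.

He, De Sa, Mitliagkas, and Ré [6] discuss two models in which sweeps are slow. In their *two islands* model, two well-connected regions are joined by one bridge state. A few permutations lose a factor of order $n$, but a random permutation avoids the loss. The *discrete pyramid* of Roberts and Rosenthal [14], which He et al. interpret as $n$ islands around one bridge, behaves differently: every permutation loses a factor of order $n^2$.

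This contrast suggests a question. Does the number of islands control how good the best permutation is? In particular, does every model with two islands have a permutation that keeps up with random scan?

To ask this for arbitrary models, we count the slow eigenvalues of random scan, so that $k+1$ islands correspond to $k$ slow modes. Our contributions are the following.

- In Section 3, we extend the bridge analysis of [6] to networks of bridges. We construct models with two islands in which **every** permutation is slower than random scan by a factor tending to $(n+1)/6$, in both relaxation time and mixing time.
- In Section 4, we prove a bound for all models. It shows that, with $k$ slow modes, most permutations have slowdown at most about $n+k^2$. With one slow mode, the average slowdown is asymptotically at most $(n+1)/6$, so our construction is exactly extremal.
- In Appendix A, we show that the worst permutation can lose a factor of order $n^2$ even with two islands. The improvement therefore needs both the small number of modes and the choice of permutation.

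## 2 Related Work

He et al. [6] used conductance to compare random scan with a lazy systematic scan. Chlebicka, Łatuszyński, and Miasojedow [2] showed that one scan has a spectral gap if and only if all do. Gaitonde and Mossel [3] proved that the slowdown of every permutation is $O(n^2)$, and Kwon [9] gives the explicit bound $2n^2$. The discrete pyramid shows that this order is optimal even for the best permutation. Sun and Ye [15] found the same gap for coordinate descent.

Better results are known under structural assumptions, such as a bipartite interaction graph [5] or conditions involving approximate tensorization of entropy [1]. Mitliagkas and Mackey [12] optimize scans using Dobrushin-type bounds. Our bounds place no condition on the interactions and involve only the spectrum of random scan.

The closest work on choosing a permutation is by Oswald and Zhou [13]. For Gauss–Seidel and Kaczmarz iterations, they show that reordering removes a logarithmic factor from the convergence bound, and one of their arguments averages a triangular matrix over permutations, as we do for Theorem 2. Their remaining loss is quadratic in the largest eigenvalue of the system and can still have order $n^2$. The bounds of [3, 9, 13] control a single sweep, whereas we sum over all sweeps. We know of no earlier bound on the best permutation in terms of the number of slow modes.

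Our use of test flows is in the spirit of the variational theory of nonreversible capacities of Gaudillière and Landim [4]. We also use Hoeffding's orthogonal decomposition [7] and adapt a standard proof of the noncommutative Khintchine inequality [16].

## 3 Models in Which Every Permutation Is Slow

A *model* is a distribution $\mu$ on $n\ge3$ variables with finite ranges. We assume that its support has at least two states and is connected by single-variable changes. Its smallest positive probability is $\mu_{\min}$.

Let $H$ be the space of real mean-zero functions in $L^2(\mu)$. Resampling variable $i$ acts on $H$ as an orthogonal projection $P_i$. A step of random scan and a sweep of systematic scan act on centered densities by
$$R=\frac1n\sum_iP_i,\qquad S_\alpha=P_{\alpha(n)}\cdots P_{\alpha(1)}.$$

Let $\tau_1\ge\tau_2\ge\cdots$ list the numbers $1/(1-\lambda)$ for the eigenvalues $\lambda$ of $R$ on $H$, with $\tau_j=1$ for $j>\dim H$. Let $r_\alpha$ be the spectral radius of $S_\alpha$ on $H$. The *relaxation times* are
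$$t_{\rm rel}(R)=\tau_1,\qquad t_{\rm rel}(S_\alpha)=\frac{n}{\log(1/r_\alpha)},$$
and the *slowdown* of $\alpha$ is $t_{\rm rel}(S_\alpha)/t_{\rm rel}(R)$. For $0<\epsilon<1/2$, the *mixing time* $t_{\rm mix}(\cdot,\epsilon)$ is the number of single updates needed to come within total variation distance $\epsilon$ of $\mu$ from every start.

A *family with $k$ slow modes* is a sequence of models, with $n$ fixed, along which $\tau_{k+1}/\tau_1\to0$. This allows fewer than $k$ modes to be slow. Our question is to determine
$$F(n,k)=\sup_{\text{families with $k$ slow modes}}\ \limsup\ \min_\alpha\frac{t_{\rm rel}(S_\alpha)}{t_{\rm rel}(R)}.$$

**Table 1: Limiting slowdowns, with $n$ variables in total.**

| Model | Slow modes | Best permutation | Worst permutation |
|---|---|---|---|
| Two Islands [6] | $1$ | $1/2$ | $n/4$ |
| Tree of Pairs | $1$ | $(n+1)/6$ | $(n+1)/6$ |
| Light Pyramid | $k$ | $\Theta(k^2)$ | $\Theta(k^2)$ |
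| Tent (Appendix A) | $1$ | $\le(n+1)/6$ | $\ge n(n+2)/24$ |

### 3.1 Bridge Networks

A *bridge network with $q$ ports* has finitely many regions $v$ with masses $p_v>0$ and finitely many bridges $b$ with weights $c_b>0$. Port $i\in\{1,\dots,q\}$ of bridge $b$ is attached to a region $\nu(b,i)$. We require the network to be connected.

**State Space.** A model on $n\ge q$ variables *realizes* the network if its support consists of one state for each bridge and a connected set $I_v$ for each region, subject to two conditions:

1. No single-variable change joins two different regions.
2. Bridge $b$ has exactly $q$ neighbors. The $i$th is obtained by changing variable $i$ and lies in $I_{\nu(b,i)}$.

We spread weight $p_v$ uniformly over $I_v$, give weight $\delta c_b$ to bridge $b$, and normalize.

**Variables.** Every network with $q=n$ can be realized as follows. Each variable takes the name of a bridge or a region as its value. Bridge $b$ is the state $(b,\dots,b)$. The set $I_v$ consists of all states $x\in\{v,b\}^n$, for any bridge $b$, such that $x_i=v$ for some $i$ with $\nu(b,i)=v$.

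Replacing $b$'s by $v$'s connects all of $I_v$ to $(v,\dots,v)$. Suppose that states of different regions $v,w$ differed only in variable $i$. All their other variables would equal one bridge name $b$, which forces $v=\nu(b,i)=w$. This proves condition 1, and condition 2 is immediate.

**Crossing Rates.** When $\delta$ is small, a chain that enters a bridge almost always leaves through the next port that is sampled. Accordingly, for $v\ne w$, define
$$c^R(v,w)=\frac1q\sum_bc_b\,\#\{(i,j):\nu(b,i)=v,\ \nu(b,j)=w\},$$
$$c^\alpha(v,w)=\sum_bc_b\,\#\{i:\nu(b,i)=v,\ \nu(b,i^+)=w\},$$
where $i^+$ is the port that cyclically follows $i$ in $\alpha$. The *reduced chain* of either scan jumps from $v$ to $w$ at rate $c(v,w)/p_v$.

Given two regions $s,t$, let $h(v)$ be the probability that the reduced chain started at $v$ reaches $t$ before $s$. This is the unique function with $h(s)=0$, $h(t)=1$, and
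$$\sum_wc(v,w)\,(h(w)-h(v))=0\qquad(v\ne s,t).\tag{1}$$
The *resistance* $\varrho$ is defined by $1/\varrho=\sum_wc(s,w)h(w)$.

**Lemma 1.** *For either scan, the following hold.*

*(a) As $\delta\to0$, we have $\delta\,t_{\rm rel}/n\to1/\lambda_*$, where $\lambda_*$ is the least value of $-\operatorname{Re}\lambda$ over the nonzero eigenvalues $\lambda$ of the reduced generator. If there are $k+1$ regions, then $\tau_{k+1}$ stays bounded.*

*(b) Give $s$ and $t$ mass $1$ and every other region mass $p$. As $\delta\to0$ and then $p\to0$,*
$$\delta\tau_2\to0,\qquad \frac{\delta\,t_{\rm rel}}n\to\frac\varrho2,\qquad\frac{\delta\,t_{\rm mix}(\epsilon)}n\to\frac\varrho2\log\frac1{2\epsilon}.$$

The proof is in Appendix B. In part (b), the two islands $s$ and $t$ carry almost all of the mass. A diagonal sequence gives a family with one slow mode, in which the ratios of relaxation times and of mixing times both tend to $\varrho^\alpha/\varrho^R$.

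### 3.2 Tree of Pairs

In this model, regions are labeled by pairs of variables. A sweep can change the cyclic distance between the two members of a pair only by one at each crossing, whatever the permutation. Random scan can change it by any amount. We nest the construction so that the route between the islands must use all pairs almost equally.

**State Space.** Let $q=n$ and $N=\binom n2$. The network $\mathcal T_1$ has regions $s,t$ and bridges $b_1,\dots,b_n$ of weight $1$. Port $j$ of $b_j$ is attached to $s$, and all other ports are attached to $t$.

To build $\mathcal T_m$, take one copy of $\mathcal T_{m-1}$ for each unordered pair $\{i,j\}$ of distinct variables, and divide its weights by $N$. Rename its region $s$ as $\{i,j\}$, and identify the regions $t$ of all copies. Add a new region $s$ and new bridges $b_1,\dots,b_n$ of weight $1$, with
$$\nu(b_j,i)=\{i,j\}\quad(i\ne j),\qquad\nu(b_j,j)=s.$$

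Write $\varrho_m$ for the resistance of $\mathcal T_m$ and $h_m$ for its solution of (1). Inside the copy rooted at $v=\{i,j\}$, uniqueness gives $h_m=h_m(v)+(1-h_m(v))h_{m-1}$. That copy therefore contributes
$$a\,(1-h_m(v)),\qquad a=\frac1{N\varrho_{m-1}},$$
to equation (1) at $v$.

**Random Scan.** By symmetry, $h_m$ has the same value on all pairs. The rates $c^R$ are symmetric, and their total between $s$ and the pairs is $n-1$. Resistances add in series, so
$$\varrho^R_m=\frac m{n-1}.$$

**All Systematic Scans.** The network is invariant under relabeling variables, so we may assume that $i^+=i+1\pmod n$. Region $\{i,j\}$ leads to $\{i+1,j\}$ and to $\{i,j+1\}$, each with weight $1$, where $\{j,j\}$ means $s$. Let $y$ solve
$$y(d-1)+y(d+1)-2y(d)+a(1-y(d))=0\quad(0<d<n),\qquad y(0)=y(n)=0.\tag{2}$$
The solution is unique and satisfies $y(d)=y(n-d)$. Hence $h_m(\{i,j\})=y(|i-j|)$, and $1/\varrho_m=n\,y(1)$.

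Let $\bar y$ be the average of $y(1),\dots,y(n-1)$. Summing (2) gives $2y(1)=a(n-1)(1-\bar y)$. Writing $\varrho=\varrho_{m-1}$, we obtain
$$\varrho_m=\frac{\varrho}{1-\bar y}.$$

Let $\mathcal L$ be the Dirichlet Laplacian on $\{1,\dots,n-1\}$, so that $y=a(\mathcal L+a)^{-1}\mathbf 1$. Let $\lambda$ be distributed according to the spectral measure of $\mathcal L$ at the constant unit vector. Then $\bar y=\mathbb E\frac{a/\lambda}{1+a/\lambda}$. Since $(\mathcal L^{-1}\mathbf 1)(d)=d(n-d)/2$,
$$\mathbb E\,\frac a\lambda=\frac{a\,n(n+1)}{12}=\frac\omega\varrho,\qquad\text{where }\omega=\frac{n+1}{6(n-1)}.$$
Also $\lambda\ge4\sin^2(\pi/2n)\ge4/n^2$, so $a/\lambda\le1/\varrho$. This bound and Jensen's inequality give $\frac{\omega}{1+\varrho}\le\bar y\le\frac\omega{\omega+\varrho}$. Consequently,
$$\frac{\omega\varrho}{1+\varrho}\le\varrho_m-\varrho\le\omega.$$

Because $2\log(1+x)\ge x$ on $[0,1]$, the quantity $\varrho_m+2\log\varrho_m$ increases by at least $\omega$ at each level. Starting from $\varrho_1=1/n$, we conclude that $\varrho^\alpha_m=\omega m+O(\log(nm))$.

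**Comparison of Mixing Times.** For every permutation,
$$\frac{\varrho_m^\alpha}{\varrho_m^R}=\frac{n+1}6\left(1+O\Big(\frac{\log(nm)}m\Big)\right).\tag{3}$$
Apply Lemma 1(b) and let $m\to\infty$ along a diagonal sequence. The result is a family with one slow mode in which every permutation loses a factor tending to $(n+1)/6$, in both relaxation time and mixing time.

### 3.3 Light Pyramid

This is the discrete pyramid [14] with low mass on its central state. For $1\le k<n$, take $q=k+1$ binary variables, at most one of which is true, and keep the other variables constant. The all-false state is a bridge of weight $1$, whose ports lead to $q$ different regions of mass $1$.

The reduced random scan jumps to each other region at rate $1/q$, so $\lambda_*=1$. Every reduced systematic scan moves around a directed cycle at rate $1$, so $\lambda_*=1-\cos(2\pi/q)$. By Lemma 1(a), this is a family with $k$ slow modes in which every slowdown tends to
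$$\frac1{1-\cos(2\pi/q)}\ge\frac{k^2}{20}.\tag{4}$$

## 4 Relative Bounds for Most Permutations via Flows

Section 3 gives two ways for all permutations to be slow, costing factors of order $n$ and $k^2$. We now show that no model with $k$ slow modes does much worse than their sum. Define
$$L(n,k)=1+\frac{\log k}{1+|\log(k^2/n)|}.$$
This is always at most $1+\log k$. It is $O(1/c)$ when $k\le n^{1/2-c}$ or $n^{1/2+c}\le k\le n$.

**Theorem 1.** *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. For any model and any $k\ge1$, let*
$$B=C_\zeta\Big(L(n,k)\,(n+k^2)\,\tau_1+n^3\max\{n,\tau_{k+1}\}\Big).$$
*Then at least a fraction $1-\zeta$ of the permutations satisfy*
$$t_{\rm rel}(S_\alpha)\le B,\qquad t_{\rm mix}(S_\alpha,\epsilon)\le B\log\frac1{\epsilon\mu_{\min}}.$$

For example, suppose that $\tau_1$ is superpolynomial in $n$, while $\tau_{k+1}$ is polynomial for some $k\le n^{0.49}$. Then shuffling the variables once improves the guaranteed slowdown from $O(n^2)$ to $O(n)$.

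For one slow mode we obtain the exact constant.

**Theorem 2.** *Along any family with one slow mode,*
$$\limsup\ \frac1{n!}\sum_\alpha\frac{t_{\rm rel}(S_\alpha)}{t_{\rm rel}(R)}\le\frac{n+1}6.$$

Combining these theorems with (3) and (4) answers our question.

**Corollary 1.** *We have $F(n,1)=(n+1)/6$. For $1\le k<n$ and an absolute constant $C$,*
$$\frac{n+k^2}{26}\le F(n,k)\le C\,L(n,k)\,(n+k^2).$$

In particular, a permutation that is asymptotically as fast as random scan is guaranteed for two islands if and only if $n\le5$.

We outline the proofs here and give the details in Appendix C. We write $|\cdot|$ for Hilbert and Hilbert–Schmidt norms, and $\|\cdot\|$ for operator norms.

Let $Q_i=I-P_i$ and $G=\sum_iQ_i=n(I-R)$. The least eigenvalue of $G$ is $g=n/\tau_1$. Set
$$\gamma=\frac n{\max\{n,\tau_{k+1}\}}\le1.$$
Let $U$ be the span of the eigenvectors of $G$ with eigenvalue below $\gamma$, and let $\Pi_U$ be the projection onto it. Then $\dim U\le k$.

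A *flow* is a vector $v\in H^n$ with $v_i\in\operatorname{ran}Q_i$ for each $i$. Its *divergence* is $\operatorname{div}v=\sum_iv_i$. The adjoint of divergence is the map $Vf=(Q_if)_i$, and $\operatorname{div}V=G$. The space of flows therefore splits orthogonally as
$$\ker(\operatorname{div})\oplus VU\oplus VU^\perp.$$
Let $W$ be the sum of the first two parts, and let $P$ be the orthogonal projection of $H^n$ onto $W$.

The permutation enters through a skew-symmetric matrix $E$. We set $E_{ij}=1$ if $j$ precedes $i$ in $\alpha$, $E_{ij}=-1$ if $j$ follows $i$, and $E_{ii}=0$. It acts on $H^n$ by $(Ev)_i=\sum_jE_{ij}v_j$.

**Lemma 2.** *Let $v$ be a linear map from $U$ to flows with $\operatorname{div}v(u)=u$. Put*
$$a=\|P(I-E)v\|,\qquad b=\|v\|,\qquad\beta=n/\sqrt\gamma,\qquad T=\frac n2\Big(a+2\sqrt{n\beta b}+2\beta\Big)^2.$$
*Then $t_{\rm rel}(S_\alpha)\le T$ and $t_{\rm mix}(S_\alpha,\epsilon)\le4T\log\frac1{\epsilon\mu_{\min}}$.*

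Theorem 2 follows by taking $v=VG^{-1}$ and averaging over $\alpha$. For $k$ slow modes, the same second-moment calculation gives a slowdown of order $nk$. To reach $n+k^2$, we add a divergence-free flow that depends on the permutation.

Generate $\alpha$ by sorting independent uniform times $\theta_1,\dots,\theta_n\in[0,1)$. Let $\operatorname{saw}$ be the $1$-periodic function equal to $1-2t$ on $(0,1)$ and to $0$ at $0$. Almost surely,
$$E_{ij}=J_{ij}+2(\theta_i-\theta_j),\qquad\text{where }J_{ij}=\operatorname{saw}(\theta_i-\theta_j).\tag{5}$$
The correction cancels low frequencies of the sawtooth. It uses no special property of $W$.

**Lemma 3.** *Let $K\subseteq W\subseteq H^n$ be any subspaces with $\dim K\le k$, and let $P$ project orthogonally onto $W$. With probability at least $1-\zeta$, there is a linear map $\Psi:K\to W$ such that $\Psi x-x\perp K$ for all $x\in K$ and*
$$n\|\Psi\|^2+\|PJ\Psi\|^2\le C'_\zeta\,L(n,k)\,(n+k^2),$$
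*where $C'_\zeta$ depends only on $\zeta$.*

Theorem 1 follows from Lemma 2 with $v=\Psi VG^{-1}$.

## 5 Conclusion

Having few islands does not guarantee a good permutation, since two islands are enough to make all of them slow by a factor of $(n+1)/6$. It does limit the loss. A permutation drawn once at random loses a factor of about $n$ until there are about $\sqrt n$ slow modes, and about $k^2$ from there until $k=n$.

Two points remain open. We do not know whether the factor $L(n,k)$ is needed when $k$ is close to $\sqrt n$. We also do not claim that the additive term in Theorem 1 is optimal.

## Appendix A: Additional Models

### A.1 Tent

This model shows that Theorem 1 cannot hold for all permutations.

**State Space.** Let $q=n\ge4$ be even, and put $a_i=\min\{i,n+1-i\}$. Take a region and a bridge of weight $1$ for every integer, and attach port $i$ of bridge $x$ to region $x+a_i$. Merge the regions $\le0$ into $s$ and the regions $\ge m$ into $t$. Discard the bridges whose ports all lie on one region. At most $m+n$ bridges remain.

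**A Bad Systematic Scan.** For the order $1,\dots,n$, the only nonzero rates are $c^\alpha(v,v\pm1)=n/2-1$. Hence $\varrho^\alpha=m/(n/2-1)$.

**Random Scan.** Before merging, the electrical current $c^R(v,w)(w-v)$ is conserved at every integer. Its strength across each cut, and also its energy per bridge, equals
$$\mathcal I=\frac1{2n}\sum_{i,j}(a_i-a_j)^2=\frac{n\,(n^2/4-1)}{12}.$$
After merging, it is a current from $s$ to $t$. By Thomson's principle [11, Chapter 9], the resistance is at most the energy of any unit current, so $\varrho^R\le(m+n)/\mathcal I$.

**Comparison of Mixing Times.** We obtain $\liminf_{m\to\infty}\varrho^\alpha/\varrho^R\ge n(n+2)/24$, and Lemma 1(b) applies.

### A.2 Tree of Pairs with Binary Variables

Label the bridges and regions of a network with $q$ ports by distinct binary strings of even parity. Use $q$ port bits, a register for a bridge label, a register for a region label, and two further bits. Bridge $b$ is the state $(0,b,0,00)$. With $*$ denoting an arbitrary string, region $v$ consists of the states $(*,*,v,11)$, together with
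$$(e_i,b,*,00)\quad\text{and}\quad(e_i,b,v,10)\qquad\text{whenever }\nu(b,i)=v.$$
Each region is connected. Distinct labels differ in at least two bits, as do distinct unit vectors $e_i$, so both realization conditions hold.

The tree of pairs with $q$ ports has at most $q^{2m}$ bridges and at most $q^{2m}$ regions. We can therefore take $m=\lceil\log^2n\rceil$ and $q=n-O(\log^3n)$. By (3), there are families on $n$ binary variables, with one slow mode, in which every permutation has limiting slowdown $(1-o(1))\,n/6$.

## Appendix B: Bridges with Low Mass

We use the following standard consequence of first-order perturbation theory for a semisimple eigenvalue [8, Chapter II].

**Fact.** *Let $M_\delta=M_0+\delta M_1+O(\delta^2)$ be an analytic family of matrices of fixed size, stochastic for small $\delta\ge0$, with $M_0^j\to\Pi$ as $j\to\infty$. The eigenvalues of $M_\delta$ that tend to $1$ have the form $1+\delta\lambda+o(\delta)$, where $\lambda$ runs over the eigenvalues of $\Pi M_1\Pi$ on $\operatorname{ran}\Pi$. The others stay in a disk of radius less than $1$. For every $u>0$,*
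$$M_\delta^{\lfloor u/\delta\rfloor}\to e^{u\Pi M_1\Pi}\,\Pi.$$

**Proof of Lemma 1.** Let $M_\delta$ be the transition matrix of $n$ updates of either scan. At $\delta=0$, the bridges are transient. Each $I_v$ is a closed, irreducible, aperiodic class, and every update preserves its uniform distribution.

Suppose that $\nu(b,i)=v$. From the uniform distribution on $I_v$, an update of $i$ enters $b$ with probability $\delta c_b/p_v+O(\delta^2)$. The next update of a port variable leaves through that port with probability $1-O(\delta)$. That port is uniform under random scan and equals $i^+$ under systematic scan. Thus $\Pi M_1\Pi$ is the reduced generator, which is irreducible because the network is connected. This proves (a).

For (b), write the reduced generator as $p^{-1}\mathcal G_0+\mathcal G_1$, where $\mathcal G_1$ contains the jumps out of $s$ and $t$. Apply the Fact again, to $\exp(\mathcal G_0+p\,\mathcal G_1)$. The limit is a two-state chain that jumps from $s$ to $t$ at rate $\sum_wc(s,w)h(w)=1/\varrho$. The reverse rate is the same, because the two stationary masses are equal.

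This chain has gap $2/\varrho$, and the real parts of all remaining nonzero eigenvalues tend to $-\infty$. This gives the first two limits. The worst-case total variation distance after $n\lfloor u/\delta\rfloor$ updates tends to $\frac12e^{-2u/\varrho}$. Since that distance is nonincreasing in time, the third limit follows. ∎

## Appendix C: Proofs for Section 4

In this appendix, $\lesssim$ hides constants that depend only on $\zeta$.

### C.1 Proof of Lemma 2

**One Sweep.** Let $|f_0|=1$ and $f_m=S_\alpha^mf_0$. In the sweep from $f_m$ to $f_{m+1}$, let $\Delta_i^m\in\operatorname{ran}Q_i$ be the vector subtracted when variable $i$ is updated. Then $\Delta^m$ is a flow with divergence $f_m-f_{m+1}$. Put $d_m=|\Delta^m|$. By Pythagoras, $d_m^2=|f_m|^2-|f_{m+1}|^2$, so $\sum_md_m^2\le1$.

The vector just after the update of $i$ can be computed forward from $f_m$ or backward from $f_{m+1}$. Averaging the two expressions shows that it equals
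$$\tfrac12\big(f_m+f_{m+1}-((I+E)\Delta^m)_i\big).$$
This vector is orthogonal to $\operatorname{ran}Q_i$. Summing over $i$, every flow $w$ satisfies
$$\langle\operatorname{div}w,\ f_m+f_{m+1}\rangle=\langle(I-E)w,\ \Delta^m\rangle.\tag{6}$$
We will use $\|I-E\|^2=1+\|E\|^2\le n^2$.

**Fast Modes.** For $u\in U^\perp$, the flow $VG^{-1}u$ has divergence $u$ and norm at most $|u|/\sqrt\gamma$. By (6), the $U^\perp$ component of $f_m+f_{m+1}$ has norm at most $\beta d_m$. Also $|f_m-f_{m+1}|\le\sqrt n\,d_m\le\beta d_m$. Hence the $U^\perp$ component $y_m$ of $f_m$ satisfies
$$|y_m|\le\beta d_m.$$
The same argument on all of $H$, with $g$ in place of $\gamma$, shows that $\sum_m|f_m|^2$ is finite.

**Slow Modes.** For $u\in U$, the projection of $(I-E)v(u)$ onto the space of flows has the form
$$P(I-E)v(u)+V\phi u,$$
where $\phi:U\to U^\perp$ is linear. Since $\sqrt\gamma\,|\phi u|\le|V\phi u|\le nb|u|$, we have $\|\phi\|\le\beta b$.

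Put $z_m=\Pi_U(f_m+f_{m+1})$. Taking $w=v(z_m)$ in (6) gives
$$|z_m|^2\le a|z_m|d_m+\langle\phi z_m,\ y_m-y_{m+1}\rangle.$$
Since $\|V\Pi_U\|\le\sqrt\gamma$, we also have $|z_m-z_{m-1}|\le\sqrt\gamma\,(d_{m-1}+d_m)$. Let $z^2=\sum_m|z_m|^2$. Summation by parts, with $|z_0|\le2$ and $|y_0|\le1$, yields
$$z^2\le az+\beta b\Big(2+\sum_{m\ge1}\sqrt\gamma\,(d_{m-1}+d_m)\,\beta d_m\Big)\le az+4n\beta b.$$
Thus $z\le a+2\sqrt{n\beta b}$.

Now write $2f_m=(f_m+f_{m+1})+(f_m-f_{m+1})$. The bounds above give $2(\sum_m|f_m|^2)^{1/2}\le z+2\beta$. Therefore, for every $f\in H$,
$$\sum_{m\ge0}|S_\alpha^mf|^2\le\frac T{2n}|f|^2.\tag{7}$$

**Relaxation and Mixing.** Inequality (7) extends to complex $f$. Applying it to an eigenvector gives $r_\alpha^2\le1-2n/T\le e^{-2n/T}$, so $t_{\rm rel}(S_\alpha)\le T$.

The terms in (7) are nonincreasing. Hence $\lfloor e^2T/(2n)\rfloor$ sweeps, which use at most $4T$ updates, contract $H$ by a factor of $e$. After $j$ such blocks, the total variation distance from any start is at most $e^{-j}/(2\sqrt{\mu_{\min}})$. It suffices to take $j=\lceil\log(1/(2\epsilon\sqrt{\mu_{\min}}))\rceil$. This is at most $\log(1/(\epsilon\mu_{\min}))$, because $\mu_{\min}\le1/2$. ∎

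### C.2 Proof of Theorem 2

We first record an identity that holds for every $k$. The projection of a constant vector $(w,\dots,w)$ onto the flows is $Vw$, so
$$P(w,\dots,w)=V\Pi_Uw.\tag{8}$$

Now take $k=1$. Along the family, $g\to0$ and $g/\gamma\to0$. Eventually $U$ is spanned by one unit eigenvector $u$. Use Lemma 2 with the flow $v=Vu/g$, for which $b=g^{-1/2}$. Then
$$\frac T{\tau_1}=\frac12\Big(\sqrt g\,a+2n(g/\gamma)^{1/4}+2n(g/\gamma)^{1/2}\Big)^2=\frac{g\,a^2}2+o(1),$$
since $\sqrt g\,a\le n$.

Let $\mathsf C=I-\mathbf 1\mathbf 1^{\mathsf T}/n$, and put $v^\circ=\mathsf Cv$ and $E^\circ=\mathsf CE\mathsf C$. We have
$$(I-E)v=(I-E^\circ)v^\circ-(I-\mathsf C)Ev^\circ+(I-E)(u/n,\dots,u/n).$$
The last term has norm $O_n(1)$. The middle term is a constant vector of norm $O_n(g^{-1/2})$. Its image under $P$ has norm $O_n(1)$, by (8) and $\|V\Pi_U\|=\sqrt g$. Since $E^\circ$ is skew-symmetric,
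$$g\,a^2\le g\big(|v^\circ|^2+|E^\circ v^\circ|^2\big)+o(1).$$

The average of $(E^\circ)^{\mathsf T}E^\circ$ over $\alpha$ commutes with all permutation matrices and annihilates $\mathbf 1$. It is therefore a multiple of $\mathsf C$. Its trace is
$$|E|^2-\frac2n|E\mathbf 1|^2=n(n-1)-\frac{2(n^2-1)}3=\frac{(n-1)(n-2)}3,$$
so the multiple is $(n-2)/3$. Finally, $v^\circ$ does not depend on $\alpha$, and $g|v^\circ|^2\le1$. The average of $T/\tau_1$ is thus at most
$$\frac12\Big(1+\frac{n-2}3\Big)+o(1)=\frac{n+1}6+o(1).\qquad∎$$

### C.3 A Matrix Series

Write $\ell=1+\log k$. The next claim follows the usual proof of the noncommutative Khintchine inequality [16], but keeps the two variances separate.

**Claim 1.** *Let $A_j$ be real matrices with at most $k$ columns. Suppose that $\sum_jA_j^*A_j\preceq I$ and $\sum_jA_jA_j^*\preceq hI$, where $0<h\le1$. If the $\xi_j$ are independent, symmetric, and bounded by $1$, then*
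$$\mathbb E\Big\|\sum_j\xi_jA_j\Big\|^2\lesssim1+\frac\ell{1+\log(1/h)}.$$

**Proof.** By the contraction principle [10, Chapter 4], the left side is at most $\frac\pi2\mathbb E\|Y\|^2$, where $Y=\sum_jg_jA_j$ has independent standard Gaussian coefficients.

Let $p=2+\lfloor\log k\rfloor$, $d=2p-2$, and $m_p=\mathbb E\operatorname{tr}(Y^*Y)^p$. Pad the matrices with zeros to make them square, and take a singular value decomposition $Y=\sum_u\sigma_ul_ur_u^*$. The numbers $w_{uv}=\sum_j\langle l_u,A_jr_v\rangle^2$ have row sums at most $h$ and column sums at most $1$. For $0\le a\le d$, Hölder's inequality gives
$$\Sigma_a:=\sum_{u,v}\sigma_u^a\sigma_v^{d-a}w_{uv}\le h^{a/d}\sum_u\sigma_u^d.$$

Apply Gaussian integration by parts to
$$m_p=\sum_j\mathbb E\,g_j\operatorname{tr}\big(A_j^*Y(Y^*Y)^{p-1}\big).$$
There is one term for each $a=0,\dots,d$, where $a$ counts the factors between $A_j^*$ and the differentiated factor. For even $a$, the term is $\mathbb E\Sigma_a$. For odd $a$, it is
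$$\mathbb E\sum_{j,u,v}\sigma_u^a\sigma_v^{d-a}\langle l_u,A_jr_v\rangle\langle l_v,A_jr_u\rangle\le\tfrac12\,\mathbb E(\Sigma_a+\Sigma_{d-a}).$$

Hence $m_p\le m_{p-1}\sum_{a=0}^dh^{a/d}$. Since $Y$ has rank at most $k$, we also have $m_{p-1}\le k^{1/p}m_p^{1-1/p}$. Therefore
$$\mathbb E\|Y\|^2\le m_p^{1/p}\le e\sum_{a=0}^dh^{a/d}\le e\Big(1+d\int_0^1h^x\,dx\Big).$$
The claim follows from $d\le2\ell$ and $\int_0^1h^xdx\le2/(1+\log(1/h))$. ∎

### C.4 Proof of Lemma 3

Set $h=\min\{1,k/\sqrt n\}$ and
$$\Lambda=k^2+k\sqrt n\,\ell+n+\frac{n\ell}{1+\log(1/h)}.$$
It suffices to prove the lemma with a bound $\lesssim\Lambda$. To see this, put $x=\max\{k/\sqrt n,\sqrt n/k\}$. Then
$$k\sqrt n=\frac{\max\{n,k^2\}}x,\qquad\frac\ell x\le\frac\ell{1+\log x}\le2L(n,k).$$
The last term of $\Lambda$ equals $n\ell/(1+\log x)$ if $k\le\sqrt n$, and is at most $k\sqrt n\,\ell$ otherwise. Thus $\Lambda\lesssim L(n,k)(n+k^2)$.

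**Orthogonality.** Call a matrix-valued function of $(\theta_i)_{i\in\mathcal A}$ *degenerate on $\mathcal A$* if it integrates to zero in each of these variables separately. Functions that are degenerate on different sets are orthogonal. So if each set is used by at most $c$ terms of a sum of degenerate functions, then
$$\mathbb E\Big|\sum\text{terms}\Big|^2\le c\sum\mathbb E|\text{term}|^2.\tag{9}$$

**Splitting $K$.** Let $X$ be an isometry from $\mathbb R^{\dim K}$ onto $K$, with blocks $X_1,\dots,X_n$. Then $\sum_iX_i^*X_i=I$ and $\sum_i|X_i|^2\le k$. Let $\Pi$ be the spectral projection of $\sum_iX_iX_i^*$ onto its eigenvalues above $h$, so that $\operatorname{rank}\Pi\le k/h$. Put
$$X_i'=\Pi X_i,\qquad X_i''=X_i-X_i'.$$

Given $\theta_m$, the entries $J_{mj}$ for $j\ne m$ are independent and uniform on $[-1,1]$. Claim 1 applies to each block $(JX'')_m$, and gives
$$\mathbb E\|JX''\|^2\le\sum_m\mathbb E\|(JX'')_m\|^2\lesssim\Lambda.\tag{10}$$
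Only $X'$ needs to be corrected.

**The Correction.** Write $P_{ij}$ for the blocks of $P$, and let $D=\sum_iP_{ii}$, so that $0\preceq D\preceq nI$. Since $P^*P=P$, every operator $\Phi$ with values in $H$ satisfies
$$\sum_{i,j}|P_{ij}\Phi|^2=\operatorname{tr}(\Phi^*D\Phi).\tag{11}$$

Let $A=10/\sqrt\zeta$. For integers $0<|r|\le k$, define
$$\eta_r=\sqrt n\,|r|+Ak|r|^{3/4},\qquad T_r=(D+\eta_rI)^{-1}.$$
Sums over $r$ have this range unless stated otherwise. We have $\|T_r\|\le1/\eta_r$ and $T_rDT_r\preceq I/\eta_r$. Also,
$$\sum_r\frac1{\eta_r^2}\le\frac6{A^2k^2},\qquad\sum_r\frac1{\eta_r}\le\frac{2\ell}{\sqrt n},\qquad\sum_r\frac{\eta_r}{r^2}\lesssim\sqrt n\,\ell+k.\tag{12}$$

Define a real, even, mean-zero kernel $\kappa$ and operators $Z$ and $Y$ by
$$\kappa(t)=\sum_re^{2\pi\mathrm irt}\,T_r,\qquad Z_j=\sum_{l\ne j}\kappa(\theta_j-\theta_l)X_l',\qquad Y=X-PZ.$$
The term indexed by $(j,l)$ is degenerate on $\{j,l\}$. By (9), Parseval's identity, (11), and (12),
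$$\mathbb E|X^*Z|^2\le2\sum_r\sum_{j,l}|X_j^*T_rX_l'|^2\le2k^2\sum_r\eta_r^{-2}\le\frac{12}{A^2},\tag{13}$$
$$\mathbb E|PZ|^2\le2\sum_r\sum_l\operatorname{tr}\big(X_l'^{\,*}T_rDT_rX_l'\big)\lesssim\frac{k\ell}{\sqrt n}.\tag{14}$$
In particular, $n\,\mathbb E\|Y\|^2\lesssim\Lambda$.

**Expanding $JPZ$.** The sawtooth has mean zero and Fourier coefficients $1/(\pi\mathrm ir)$ for all $r\ne0$. Its convolution with $\kappa$ is therefore the odd kernel
$$\psi(t)=\sum_r\frac{e^{2\pi\mathrm irt}}{\pi\mathrm ir}\,T_r.$$
Write $\psi_{mj}=\psi(\theta_m-\theta_j)$. Fix $m$, condition on $\theta_m$, and expand
$$(JPZ)_m=\sum_{i\ne m}\ \sum_{j\ne l}\operatorname{saw}(\theta_m-\theta_i)\,P_{ij}\,\kappa(\theta_j-\theta_l)\,X_l'.$$
There are three kinds of terms.

- If $i\notin\{j,l\}$, the term is degenerate on $\{i,j,l\}\setminus\{m\}$.
- If $i=j$, its integral over $\theta_i$ is $P_{ii}\psi_{ml}X_l'$. This vanishes when $l=m$, because $\psi(0)=0$.
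- If $i=l$, its integral over $\theta_i$ is $P_{ij}\psi_{mj}X_i'$. This vanishes when $j=m$.

In the last two cases, subtracting the integral makes the term degenerate on $\{i,j,l\}\setminus\{m\}$ and does not increase its second moment. Let $N_m$ be the sum of all the resulting degenerate terms. Adding back the integrals gives
$$(JPZ)_m=N_m+\sum_{j\ne m}\ \sum_{i\notin\{m,j\}}\big(P_{ii}\psi_{mj}X_j'+P_{ij}\psi_{mj}X_i'\big).$$

Completing the sums over $i$, we obtain
$$JY=JX''+\Gamma-N-M+O,\tag{15}$$
where
$$\Gamma_m=\sum_{j\ne m}\big(J_{mj}I-D\psi_{mj}\big)X_j',\qquad M_m=\sum_{j\ne m}\sum_{i}P_{ij}\psi_{mj}X_i',$$
$$O_m=\sum_{j\ne m}\big((P_{mm}+2P_{jj})\psi_{mj}X_j'+P_{mj}\psi_{mj}X_m'\big).$$

**Bound for $\Gamma$.** The kernel $\operatorname{saw}\cdot I-D\psi$ has mean zero. Its Fourier coefficient is $\eta_rT_r/(\pi\mathrm ir)$ for $0<|r|\le k$, and $I/(\pi\mathrm ir)$ for $|r|>k$. Expand $P\Gamma$ as a sum over pairs $(m,j)$, with each term degenerate on $\{m,j\}$. By (9), (11), (12), and $D\preceq nI$,
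$$\mathbb E|P\Gamma|^2\lesssim k\Big(\sum_r\frac{\eta_r}{r^2}+n\sum_{|r|>k}\frac1{r^2}\Big)\lesssim k\sqrt n\,\ell+k^2+n.$$

**Bound for $N$.** For fixed $m$, each set $\{i,j,l\}\setminus\{m\}$ arises from at most $27$ triples. Apply (9) conditionally on $\theta_m$, and use $|\operatorname{saw}|\le1$. This gives
$$\mathbb E|N|^2\lesssim n\sum_r\sum_{i,j,l}|P_{ij}T_rX_l'|^2\le nk\sum_r\frac1{\eta_r}\lesssim k\sqrt n\,\ell.$$

**Bound for $M$.** Given $\theta_m$, the summands of $M_m$ indexed by $j$ are independent and centered. The operator $\sum_iP_{ij}T_r\Pi X_i$ is the block row $(P_{ij}T_r\Pi)_i$ multiplied by the isometry $X$. Its squared Hilbert–Schmidt norm is therefore at most $\sum_i|P_{ij}T_r\Pi|^2$. By (11) and $\eta_r\ge\sqrt n$,
$$\mathbb E|M|^2\lesssim n\sum_r\frac{\operatorname{tr}(\Pi T_rDT_r\Pi)}{r^2}\lesssim\sqrt n\,\operatorname{rank}\Pi\le\frac{k\sqrt n}h=\max\{n,k\sqrt n\}.$$

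**Bound for $O$.** The same conditional independence, together with $\|P_{ij}\|\le1$, gives
$$\mathbb E|O|^2\lesssim nk\sum_r\frac1{r^2\eta_r^2}\lesssim k.$$

**Normalization.** These four bounds, with (10) and (15), show that $\mathbb E\|PJY\|^2\lesssim\Lambda$. By (13), the probability that $\|X^*Z\|>1/2$ is at most $48/A^2<\zeta/2$. Markov's inequality now shows that, with probability at least $1-\zeta$,
$$\|X^*Z\|\le\tfrac12\qquad\text{and}\qquad n\|Y\|^2+\|PJY\|^2\lesssim\Lambda.$$

On this event, $X^*Y=I-X^*Z$ has an inverse of norm at most $2$. Define
$$\Psi=Y(X^*Y)^{-1}X^*\quad\text{on }K.$$
Its range lies in $W$, it satisfies the required norm bounds, and $X^*\Psi=X^*$. The last identity says that $\Psi x-x\perp K$. ∎

### C.5 Proof of Theorem 1

If $U=\{0\}$, apply Lemma 2 with $a=b=0$. Otherwise $g<\gamma\le1$. Apply Lemma 3 with $K=VU$, and write $\Lambda_0=L(n,k)(n+k^2)$.

On the event of that lemma, define $v(u)=\Psi VG^{-1}u$ for $u\in U$. This differs from $VG^{-1}u$ by an element of $W\cap K^\perp=\ker(\operatorname{div})$, so $\operatorname{div}v(u)=u$. Since $\|VG^{-1}\|=g^{-1/2}$,
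$$nb^2+\|PJv\|^2\lesssim\Lambda_0/g.$$

By (5),
$$(Ev(u))_i=(Jv(u))_i+2\theta_iu-2w,\qquad w=\sum_j\theta_jv(u)_j.$$
Here $|w|\le\sqrt n\,b\,|u|$. Using (8) and $\|V\Pi_U\|\le1$, we find
$$a\le b+\|PJv\|+2\sqrt n+2\sqrt n\,b.$$
Hence $a^2\lesssim\Lambda_0/g$. The quantity $T$ in Lemma 2 therefore satisfies
$$T\lesssim n\big(a^2+nb^2+n\beta^2\big)\lesssim\frac{n\Lambda_0}g+\frac{n^4}\gamma=\Lambda_0\tau_1+n^3\max\{n,\tau_{k+1}\}.$$

The conclusions of Lemma 2 concern only $\alpha$, which is uniformly distributed. They hold with probability at least $1-\zeta$, and hence for at least that fraction of the permutations. ∎
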